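\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}

\begin{document}

\title{Quantum simultaneous decoding outside the rate region:\\
exact success exponents for random codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum simultaneous decoder recovers the messages of several senders from independent random codebooks when their rates lie inside the multiple access region. We determine how well the best measurement does at all other rates. For a finite-dimensional memoryless channel with any fixed number of senders, and a receiver who wants any subset of the messages, we give a single-letter formula for the exponent of the expected success probability. The formula holds for i.i.d.\ random codebooks and for entanglement-assisted position-based codes. On a two-user classical-quantum interference channel, it implies that codes built from independent i.i.d.\ layers succeed with exponentially small expected probability outside the Han-Kobayashi region, whatever the measurements. For multiple access channels we also obtain the success exponent of optimal codes, in regularized form in general and in single-letter form for two covariant classes.
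\end{abstract}

\section{Introduction}

A receiver on a shared medium can decode an interfering signal or regard it as noise. A quantum receiver may seem to have further options, since he can use the interferer's codebook to design a collective measurement without learning her message. To compare these options, one needs to know what the best measurement achieves.

Savov, Fawzi, Wilde, Sen and Hayden proved that one measurement decodes two independent random codebooks at all rates inside the multiple access region \cite[Theorem~2]{SFWSH}. They conjectured the same for three senders, and deduced from the conjecture that the Han-Kobayashi region \cite{HK} is achievable with quantum outputs. Sen achieved that region \cite{Sen12} and later proved the conjecture \cite{Sen21}. Wilde \cite{Wilde26} gives a recent account for any fixed number of senders, including entanglement assistance, and Kubo and Nagaoka \cite{KN} treat channels with memory. Ahlswede and Cai \cite{AC} proved a strong converse for the classical-quantum multiple access channel.

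These results do not give the exact rate at which the success probability decays outside the region. For one sender, it is governed by the sandwiched R\'enyi information \cite{MO,HT,LY}. For classical outputs, Bandemer, El~Gamal and Kim \cite{BEK} found the rates at which an optimal receiver decodes a subset of random codebooks, and concluded that such receivers do not enlarge the Han-Kobayashi region. We know of no earlier exact success exponent for random codes with several senders and a quantum output.

Section~\ref{sec:summary} describes our results and Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:mac} treats a receiver who wants every message, and Section~\ref{sec:ic} one who wants only some. Section~\ref{sec:disc} lists what is left open.

\section{Summary of results}
\label{sec:summary}

Our main result, Theorem~\ref{thm:main}, extends \cite[Theorem~2]{SFWSH} to all rates and all sets of wanted messages. Suppose that $k$ senders use i.i.d.\ random codebooks, or position-based codes, of rates $R_1,\dots,R_k$. If a receiver wants the messages of the senders in $D$, his best expected success probability has exponent
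\[
\min_{T\supseteq D}\ \max_{\lambda\in[0,1]^T}\Big\{\sum_{j\in T}\lambda_jR_j-F_T(\lambda)\Big\}.
\]
Here $F_T$ is a single-letter R\'enyi quantity with a separate order for each sender. The exponent vanishes exactly on a union of multiple access regions. That the error tends to zero inside these regions is known \cite{Sen21,Wilde26}. The new content is the exponent and the converse for arbitrary measurements.

The proof uses two one-shot bounds that do not depend on any dimension. Theorem~\ref{thm:oneshot} determines the success probability of simultaneous decoding within a factor $6^k$, however small it is. Theorem~\ref{thm:remove} shows that decoding some interferers completely and ignoring the others is optimal up to logarithmic factors in the message sizes. Theorem~\ref{thm:optimal} applies our formula to optimal multiple access codes. Theorem~\ref{thm:hk} is a converse, for layered random codes, to the Han-Kobayashi bound of \cite{SFWSH}.

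\section{Preliminaries}
\label{sec:prelim}

\subsubsection{Notation}

All systems are finite-dimensional, and $\log$ has base two. Operators are tensored with identities where needed. We write $\|\cdot\|_p$ for the Schatten norm, with $1/0=\infty$. For $S\subseteq[k]=\{1,\dots,k\}$, let $A_S=\bigotimes_{j\in S}A_j$, $M_S=\prod_{j\in S}M_j$ and $R_S=\sum_{j\in S}R_j$. A \emph{column} is a finite tuple $a=(a_u)$ of operators, and $|a|^2=\sum_ua_u^\dagger a_u$.

\subsubsection{Definitions}

Let $\cN^{A_1'\cdots A_k'\to B}$ be the channel from the senders to one receiver. Sender $j$ chooses a state $\theta_j^{A_jA_j'}$. Its marginal on $A_j$ is $\phi_j$, which we make invertible by restricting $A_j$ to its support. Put
\[
\rho^{BA_{[k]}}=\cN(\theta_1\otimes\cdots\otimes\theta_k),\qquad
\phi_S=\bigotimes_{j\in S}\phi_j,\qquad
\EE_SY=\Tr_{A_S}[\phi_SY].
\]
We call $\EE_S$ \emph{averaging} over $A_S$. It is unital and completely positive, so $|\EE_Sa|^2\le\EE_S|a|^2$. Factors that do not act on $A_S$ can be pulled out of it on either side.

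\begin{definition}
For real $M_1,\dots,M_k\ge1$, an \emph{$M$-test} is an operator $\Lambda\ge0$ on $BA_{[k]}$ such that $\EE_S\Lambda\le I/M_S$ for every $S\subseteq[k]$, including $S=\emptyset$. Let $\omega(M)$ be the maximum of $\Tr\rho\Lambda$ over $M$-tests.
\end{definition}

\begin{definition}
Given $\lambda\in[0,1]^k$, relabel the senders so that $\lambda_1\le\dots\le\lambda_k$. Put $\lambda_0=0$, $\lambda_{k+1}=1$, $\mu_j=\lambda_{j+1}-\lambda_j$ and $\phi^\lambda=\bigotimes_j\phi_j^{\lambda_j}$. Define
\begin{equation}
F(\lambda;\rho)=\inf_{Q_0,\dots,Q_{k-1}>0}\ \sum_{j=0}^k\log\big\|Q_{j-1}^{-1/2}Q_jQ_{j-1}^{-1/2}\big\|_{1/\mu_j},
\label{eq:F}
\end{equation}
where $Q_{-1}=I$ and $Q_k=\phi^{-\lambda/2}\rho\,\phi^{-\lambda/2}$. The operator $Q_j$ acts on $BA_1\cdots A_j$, and the $j$th norm is taken on that space.
\end{definition}

We write $F(\lambda)$ when $\rho$ is clear. Equation \eqref{eq:legendre} below shows that ties among the $\lambda_j$ may be broken arbitrarily. For $k=1$ and $0<\lambda<1$, substituting $Q_0=\sigma^\lambda$ with $\sigma$ a state gives
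$F(\lambda)=\lambda\inf_\sigma\widetilde D_{1/(1-\lambda)}(\rho\|\phi_1\otimes\sigma)$,
where $\widetilde D$ is the sandwiched R\'enyi divergence. For larger $k$, the definition is modelled on Pisier's factorization formula for iterated Schatten norms \cite{Pisier}; see \cite{FKRV} for uses of those norms in information theory. We prove the properties that we need directly.

\subsubsection{Information processing task}

Sender $j$ and the receiver share $M_j$ copies of $\theta_j$, the receiver holding the systems $A_j$. To send $m_j\in[M_j]$, she inputs her half of copy $m_j$. The messages are independent and uniform. Given $m=(m_1,\dots,m_k)$, the receiver holds $\rho$ on $B$ and the selected copies, and every other copy of $A_j$ is independently in the state $\phi_j$.

This is position-based coding \cite{AJW,QWW}. If $\theta_j=\sum_xp_j(x)\proj{x}\otimes\proj{x}$, the copies are the codewords of a random codebook. All success probabilities are then expectations over the codebooks, with a measurement that may depend on them. This is the setting of \cite{SFWSH}.

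For $\emptyset\ne D\subseteq T\subseteq[k]$, let $P(D|T)$ be the largest probability of guessing $m_D$ by measuring $B$ and the copies of $A_j$ with $j\in T$. Thus $P(D|[k])$ describes the optimal receiver. The quantity $P(T|T)$ describes simultaneous decoding for the state $\rho^{BA_T}$, in which the other senders act as noise. We abbreviate $P=P([k]|[k])$.

A subscript $n$, as in $\omega_n$ or $P_n$, means that $\cN$ and $\theta_j$ are replaced by their $n$th tensor powers. In $P_n$ we take $M_j=\lceil2^{nR_j}\rceil$ with $R\in[0,\infty)^k$.

Finally, $a^{(m)}$ denotes $a$ acting on $B$ and the copies selected by $m$. For an operator $Y$ on the receiver's whole space, $\EE[Y|m_T]$ is its average over all copies except those selected by $m_T$, regarded as an operator on $BA_T$.

\section{Simultaneous decoding for quantum multiple access channels}
\label{sec:mac}

\subsection{A single use of the channel}

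Comparisons of coding with a convex relaxation appear in \cite{BF} for classical channels, in \cite{FF} for classical multiple access channels, and in \cite{OB} for one quantum sender. We need the following one.

\begin{theorem}[One-shot simultaneous decoding]
\label{thm:oneshot}
For all positive integers $M_1,\dots,M_k$,
\[
6^{-k}\omega(M)\le P\le\omega(M).
\]
\end{theorem}

The usual analysis of the square-root measurement has additive error terms, which can exceed a small success probability. We avoid them by adapting the truncation and iteration argument that Haagerup and Musat used for noncommutative Khintchine inequalities \cite{HM}.

\begin{lemma}
\label{lem:lift}
Let $a$ be a column on $BA_{[k]}$, and put $\|a\|_*^2=\max_SM_S\big\|\EE_S|a|^2\big\|_\infty$. There are columns $K_m$ of the same length, on the receiver's whole space, such that
\[
\sum_m|K_m|^2\le6^k\|a\|_*^2\,I
\qquad\text{and}\qquad
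\EE[K_m|m]=a\quad\text{for all }m.
\]
\end{lemma}

\begin{proof}
Normalize $\|a\|_*=1$, and put $\Lambda=|a|^2$ and $J=\sum_{m}\Lambda^{(m)}$. We first show that
\begin{equation}
\EE[J^2|m]\le6^kI .
\label{eq:fourth}
\end{equation}
Write $J=\sum_{U\subseteq[k]}J_U$, where $J_U$ collects the tuples that differ from $m$ exactly on $U$. Suppose that two such tuples $m',m''$ differ from each other exactly on $V\subseteq U$. Their copies in $V$ are averaged separately, so
\[
\EE\big[\Lambda^{(m')}\Lambda^{(m'')}\big|m\big]
=\EE_{U\setminus V}\big[(\EE_V\Lambda)^2\big]
\le\frac{\EE_U\Lambda}{M_V}\le\frac{I}{M_UM_V}.
\]
There are at most $M_UM_V$ such pairs, so $\EE[J_U^2|m]\le2^{|U|}I$. Now $J^2\le2^k\sum_UJ_U^2$ and $\sum_U2^{|U|}=3^k$ give \eqref{eq:fourth}.

Put $c=6^{k/2}/2$ and $h(t)=\min\{1,c/\sqrt t\}$, with $h(0)=1$. Define $Y_m=a^{(m)}h(J)$ and $Z_m=a^{(m)}-Y_m$. Since $\sqrt t-c\le t/(4c)$,
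\[
\sum_m|Y_m|^2\le c^2I,\qquad
\sum_m|Z_m|^2=(\sqrt J-c)_+^2\le\frac{J^2}{16c^2}.
\]
Permuting the copies of any $A_j$ leaves $J$ unchanged. Hence $b=\EE[Z_m|m]$ does not depend on $m$. For every $S$ and every fixed $m_{S^c}$,
\[
M_S\,\EE_S|b|^2\le\sum_{m_S}\EE\big[|Z_m|^2\big|m_{S^c}\big]
\le\frac{\EE[J^2|m_{S^c}]}{16c^2}\le\frac I4 .
\]
So the column $(Y_m)_m$ has operator norm at most $c$, and $\EE[Y_m|m]=a-b$ with $\|b\|_*\le1/2$. Repeat the construction with $b$, rescaled, and continue. The sum $(K_m)_m$ of the resulting columns has operator norm at most $c\sum_{t\ge0}2^{-t}=6^{k/2}$, and its averages telescope to $a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oneshot}]
Given a decoding POVM $\{\Gamma_m\}$, put $\Lambda=M_{[k]}^{-1}\sum_m\EE[\Gamma_m|m]$. Its success probability is $\Tr\rho\Lambda$, and
\[
\EE_S\Lambda=\frac1{M_{[k]}}\sum_{m_{S^c}}\EE\Big[\sum_{m_S}\Gamma_m\Big|m_{S^c}\Big]\le\frac I{M_S}.
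\]
Conversely, given an $M$-test $\Lambda$, apply Lemma~\ref{lem:lift} to $a=\Lambda^{1/2}$. The operators $\Gamma_m=6^{-k}|K_m|^2$ sum to at most $I$, and $\EE[\Gamma_m|m]\ge6^{-k}\Lambda$.
\end{proof}

\subsection{The success exponent}

\begin{theorem}[Decoding all messages]
\label{thm:mac}
For every $R\in[0,\infty)^k$,
\[
\lim_{n\to\infty}-\frac1n\log P_n=E(R),\qquad\text{where}\quad
E(R)=\max_{\lambda\in[0,1]^k}\{\lambda\cdot R-F(\lambda)\}.
\]
Moreover, $P_n\le2^{-nE(R)}$ for every $n$.
\end{theorem}

We use three lemmas, in which the senders are ordered as in \eqref{eq:F}. The first is proved in Appendix~\ref{app:add}. In it the $\phi_j$ are held fixed, while $\rho$ may be any nonzero positive semidefinite operator.

\begin{lemma}
\label{lem:add}
\emph{(a)} If $\rho_\epsilon$ decreases to $\rho$, then $F(\lambda;\rho_\epsilon)$ decreases to $F(\lambda;\rho)$. If $\rho>0$, then $F$ is continuous on the set $0\le\lambda_1\le\dots\le\lambda_k\le1$.

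\emph{(b)} $F(\lambda;\rho^{\otimes n})=nF(\lambda;\rho)$, where the left side is defined with $\phi_j^{\otimes n}$.
\end{lemma}

\begin{lemma}
\label{lem:upper}
Every $M$-test satisfies $\Tr\rho\Lambda\le2^{F(\lambda)}\prod_jM_j^{-\lambda_j}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:add}(a), we may assume $\rho>0$ and $\mu_j>0$ for all $j$. Fix $Q_0,\dots,Q_{k-1}$, and let $c_j$ be the $j$th norm in \eqref{eq:F}. Starting from $G_{-1}=I$, define
\[
Y_j=(G_{j-1}^\dagger)^{-1}Q_jG_{j-1}^{-1},\qquad G_j=Y_j^{1/2}G_{j-1}.
\]
Then $G_j^\dagger G_j=Q_j$, and $Y_j$ is unitarily equivalent to $Q_{j-1}^{-1/2}Q_jQ_{j-1}^{-1/2}$. Hence $Y_j=c_j\tau_j^{\mu_j}$ for an invertible state $\tau_j$ on $BA_1\cdots A_j$.

Put $S_j=\{j+1,\dots,k\}$ and $\hat\tau_j=\tau_j\otimes\phi_{S_j}$. For $z\in\mathbb C^{k+1}$ define
\[
G(z)=\hat\tau_k^{z_k/2}\cdots\hat\tau_0^{z_0/2}.
\]
The operator $\phi_l$ commutes with $\tau_j$ for $j<l$, and $\sum_{j<l}\mu_j=\lambda_l$. Therefore $G(\mu)=\tau_k^{\mu_k/2}\cdots\tau_0^{\mu_0/2}\phi^{\lambda/2}$, and
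\[
\rho=c_0\cdots c_k\,G(\mu)^\dagger G(\mu).
\]
By the three-lines theorem, $h(x)=\sup_{y\in\mathbb R^{k+1}}\|G(x+iy)\Lambda^{1/2}\|_2^2$ is log-convex on $\mathbb R^{k+1}$.

Let $x$ be the $j$th unit vector. The factors of $G(x+iy)$ to the left of the $j$th are unitary and drop out of the norm. Those to its right form a unitary on $BA_1\cdots A_j$ tensored with a unitary that commutes with $\phi_{S_j}$. So the squared norm equals $\Tr[(\tau'\otimes\phi_{S_j})\Lambda]$ for some state $\tau'$, and this is at most $1/M_{S_j}$. Since $\sum_j\mu_j=1$,
\[
\Tr\rho\Lambda\le c_0\cdots c_k\,h(\mu)
\le c_0\cdots c_k\prod_{j=0}^kM_{S_j}^{-\mu_j}
=c_0\cdots c_k\prod_{j=1}^kM_j^{-\lambda_j}.
\]
Take the infimum over the $Q_j$.
\end{proof}

For the reverse bound we must meet $2^k$ constraints at once. Call projectors $\Lambda_j$ on $BA_1\cdots A_j$, $0\le j\le k$, \emph{nested with parameters $M$} if
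\begin{equation}
\Lambda_j\le\Lambda_{j-1}\quad\text{and}\quad
\EE_{\{j\}}\Lambda_j\le\Lambda_{j-1}/M_j\qquad(1\le j\le k).
\label{eq:nested}
\end{equation}
The first inequality lets us replace $M_j$ by $\max\{1,M_j\}$. Then $\Lambda_k$ is an $M$-test: to bound $\EE_S\Lambda_k$, go from $j=k$ down to $j=1$, using the second inequality when $j\in S$ and the first otherwise.

We obtain nested projectors from Hayashi's universal permutation-invariant states \cite{Hay09}. Hayashi and Cai \cite{HC} used such states to decode at corner points of the multiple access region.

\begin{lemma}
\label{lem:lower}
Let $d=\dim BA_{[k]}$ and $\kappa=(n+1)^{d^2}$. For every $\lambda$ and $n$ there are real $M_j\ge1$ such that
\[
\omega_n(M)\prod_jM_j^{\lambda_j}\ge\kappa^{-3k-2}\,2^{nF(\lambda)}.
\]
\end{lemma}

\begin{proof}
We use the notation and facts of Appendix~\ref{app:sym}. On $\cH_j=(BA_1\cdots A_j)^{\otimes n}$ put $\tau_j=\sum_\Pi\Pi/d(\Pi)$, summed over isotypic projectors. Then $\Tr\tau_j\le\kappa$. The isotypic projectors of $\cH_0,\dots,\cH_k$ and the spectral projectors of the $\phi_j^{\otimes n}$ all commute. Let
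\[
\sigma=\prod_{j=0}^k\tau_j^{\mu_j}\prod_{j=1}^k(\phi_j^{\otimes n})^{\lambda_j},
\qquad c=\big\|\sigma^{-1/2}\rho^{\otimes n}\sigma^{-1/2}\big\|_\infty .
\]
Insert $Q_j=\prod_{l\le j}\tau_l^{\mu_l}$, for $j<k$, into \eqref{eq:F} for $\rho^{\otimes n}$. The operator in the $j$th norm is $\tau_j^{\mu_j}$ for $j<k$, and is at most $c\,\tau_k^{\mu_k}$ for $j=k$. By Lemma~\ref{lem:add}(b), $2^{nF(\lambda)}\le\kappa c$.

Choose an isotypic projector $\Pi_j$ on each $\cH_j$, with $d_j=d(\Pi_j)$. Choose a spectral projector $\Theta_j$ of each $\phi_j^{\otimes n}$, with eigenvalue $q_j$. Put
\begin{equation}
\Lambda_j=\Pi_0\,\Pi_1\Theta_1\cdots\Pi_j\Theta_j .
\label{eq:chain}
\end{equation}
The possible $\Lambda_k$ are at most $\kappa^{2k+1}$ projectors that sum to $I$. The norm of a positive operator is at most the sum of the norms of its diagonal blocks. So for some choice,
\[
\|\Lambda_k\rho^{\otimes n}\Lambda_k\|_\infty
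\ge\kappa^{-2k-2}\,2^{nF(\lambda)}\prod_{j=0}^kd_j^{-\mu_j}\prod_{j=1}^kq_j^{\lambda_j}.
\]
By \eqref{eq:schur}, $\Tr\rho^{\otimes n}\Lambda_k$ is at least $d_k$ times the left side.

The operator $\EE_{\{j\}}\Lambda_j$ on $\cH_{j-1}$ is invariant and is supported in the range of $\Lambda_{j-1}$. Its trace is $q_j\Tr\Lambda_j\le\kappa q_jd_j$. By \eqref{eq:schur} again, \eqref{eq:nested} holds with
$M_j=\max\{1,d_{j-1}/(\kappa q_jd_j)\}$. Thus $\Lambda_k$ is an $M$-test, and
\[
\prod_{j=1}^kM_j^{\lambda_j}\ge\kappa^{-k}\,d_k^{-1}\prod_{j=0}^kd_j^{\mu_j}\prod_{j=1}^kq_j^{-\lambda_j}.
\]
Multiplying this by the bound on $\Tr\rho^{\otimes n}\Lambda_k$ proves the lemma.
\end{proof}

Lemma~\ref{lem:lower} gives no control over the rates. Convexity supplies it, because tests can be time-shared without changing the code.

\begin{proof}[Proof of Theorem~\ref{thm:mac}]
For $r\in[0,\infty)^k$ let $g_n(r)=-\log\omega_n(2^{r_1},\dots,2^{r_k})\ge0$. Tensor products of tests give
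\[
g_{n+n'}(r+r')\le g_n(r)+g_{n'}(r').
\]
Also $g_n(0)=0$. Raising one coordinate by $t$ raises $g_n$ by an amount in $[0,t]$, since a test can be multiplied by $2^{-t}$.

By Fekete's lemma, $e(R)=\lim_ng_n(nR)/n=\inf_ng_n(nR)/n$ exists. It is nondecreasing and $1$-Lipschitz in each coordinate. It is midpoint convex by the displayed inequality, and hence convex. We claim that
\begin{equation}
\sup_{R\ge0}\{\lambda\cdot R-e(R)\}=F(\lambda)\qquad\text{for all }\lambda\in[0,1]^k.
\label{eq:legendre}
\end{equation}
Lemmas~\ref{lem:add}(b) and~\ref{lem:upper} give $\le$. Lemma~\ref{lem:lower} and $e(R)\le g_n(nR)/n$ give $\ge$ as $n\to\infty$.

If all $R_j>0$, then $e$ has a subgradient $\lambda\in[0,1]^k$ at $R$, and the supremum in \eqref{eq:legendre} is attained at $R$. Hence $e(R)=E(R)$. Both sides are Lipschitz, so equality extends to the boundary. The maximum defining $E$ is attained because \eqref{eq:legendre} makes $F$ lower semicontinuous. Finally, rounding the message sizes costs at most a factor $2^k$, so Theorem~\ref{thm:oneshot} gives
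\[
12^{-k}\,2^{-g_n(nR)}\le P_n\le2^{-g_n(nR)}\le2^{-nE(R)}.\qedhere
\]
\end{proof}

\subsection{The rate region}

For $T\subseteq[k]$ let
\[
\cR_T=\big\{R\ge0:\ R_S\le I(A_S;B|A_{T\setminus S})_\rho\text{ for all nonempty }S\subseteq T\big\}.
\]
The second assertion below is the known simultaneous decoding theorem \cite{SFWSH,Sen21,Wilde26}. We include it because the same tests prove it.

\begin{proposition}
\label{prop:region}
$E(R)=0$ if and only if $R\in\cR_{[k]}$. If all the inequalities for $R_S$ defining $\cR_{[k]}$ are strict, then $P_n\to1$.
\end{proposition}

\begin{proof}
Suppose that the inequality for $S$ fails. Put $\sigma=\phi_S\otimes\rho^{BA_{S^c}}$, so that $R_S>D(\rho\|\sigma)$. Every test for the rates $R$ has $\Tr\sigma^{\otimes n}\Lambda\le2^{-nR_S}$. By the strong converse to Stein's lemma \cite{ON}, this forces $\Tr\rho^{\otimes n}\Lambda$ to decay exponentially. Hence $E(R)>0$.

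Now let $R\in\cR_{[k]}$ and $\delta>0$. In \eqref{eq:chain}, take $\Theta_j$ to be the $\delta$-typical projector of $\phi_j^{\otimes n}$. Take $\Pi_j$ to be the sum of the isotypic projectors with $|\log d(\Pi)-nH(BA_1\cdots A_j)|\le n\delta$. These projectors commute and each has probability tending to one, so $\Tr\rho^{\otimes n}\Lambda_k\to1$. The trace of $\EE_{\{j\}}\Lambda_j$ is at most $\kappa2^{n[H(BA_1\cdots A_j)-H(A_j)+2\delta]}$. By \eqref{eq:schur}, for large $n$ the projectors are nested with parameters
\[
\max\{1,2^{n(r_j-4\delta)}\},\qquad r_j=I(A_j;B|A_1\cdots A_{j-1}).
\]
The same holds for each ordering of the senders.

By strong subadditivity and independence of the $A_j$, the set $\cR_{[k]}$ is a polymatroid. Each of its points is therefore dominated by a convex combination of these $k!$ vectors $r$ \cite{Edmonds}. Divide the $n$ positions in the corresponding proportions and take the tensor product of the tests. For large $n$ we obtain a test $\Lambda$ for the parameters $\max\{1,2^{n(R_j-5\delta)}\}$, with $\Tr\rho^{\otimes n}\Lambda\to1$. Thus $E(R)\le5k\delta$ for every $\delta$, and $E(R)=0$.

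If the inequalities are strict, apply this construction to the rates $R_j+6\delta$, with $\delta$ small. Use the square-root measurement of the operators $\Lambda^{(m)}$. The Hayashi-Nagaoka inequality \cite{HN} states that
$I-(X+Y)^{-1/2}X(X+Y)^{-1/2}\le2(I-X)+4Y$ for $0\le X\le I$ and $Y\ge0$. It bounds the error by
\[
2(1-\Tr\rho^{\otimes n}\Lambda)+4\sum_{S\ne\emptyset}M_S\|\EE_S\Lambda\|_\infty,
\]
which tends to zero.
\end{proof}

\subsection{Optimal codes}

Let $P_n^*$ be the supremum of the average success probability over all codes for $\cN^{\otimes n}$ with message sizes $\lceil2^{nR_j}\rceil$. We consider two settings. In the \emph{unassisted} setting nothing is shared, and a state $\theta_j$ is admissible if $A_j$ is classical. In the \emph{assisted} setting each sender separately shares a state with the receiver, and every $\theta_j$ is admissible. In either setting put
\[
F^*(\lambda)=\sup_{\ell\ge1}\ \sup_{\theta_1,\dots,\theta_k}\ \frac1\ell\,
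F\big(\lambda;\cN^{\otimes\ell}(\theta_1\otimes\cdots\otimes\theta_k)\big),
\]
where the $\theta_j$ are admissible inputs for $\ell$ uses.

\begin{theorem}[Optimal multiple access codes]
\label{thm:optimal}
In both settings,
\[
\lim_{n\to\infty}-\frac1n\log P_n^*=\max_{\lambda\in[0,1]^k}\{\lambda\cdot R-F^*(\lambda)\}.
\]
This limit equals the single-letter exponent $E(R)$ in the following cases.

\emph{(a)} The channel is classical-quantum, $x\mapsto\rho_x$, its input alphabets are finite groups, and for each $g\in\cX_1\times\dots\times\cX_k$ a unitary $U_g$ satisfies $\rho_{gx}=U_g\rho_xU_g^\dagger$ for all $x$. Here $E$ is evaluated on uniform random codebooks.

\emph{(b)} The setting is assisted, and for each tensor product $W_g$ of Weyl operators on the $k$ inputs a unitary $U_g$ satisfies $\cN(W_gYW_g^\dagger)=U_g\cN(Y)U_g^\dagger$ for all $Y$. Here $E$ is evaluated on maximally entangled inputs.
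\end{theorem}

\begin{proof}
Let $\omega_n^*(M)$ be the supremum of $\omega(M)$ over admissible inputs for $n$ uses. Theorem~\ref{thm:oneshot} gives $P_n^*\ge6^{-k}\omega_n^*$, after fixing the best codebooks in the unassisted setting. Conversely, take any code, with decoder $\{\Gamma_m\}$. Let $A_j$ consist of a classical copy of $m_j$ and the receiver's half of any state shared with sender $j$. These two parts are independent. So $\sum_m\proj{m}\otimes\Gamma_m$ is an $M$-test, and $P_n^*\le\omega_n^*$.

The functions $-\log\omega_n^*$ have the subadditivity and Lipschitz properties of $g_n$, and so define a convex limit $e^*$. Lemma~\ref{lem:upper} gives $\lambda\cdot R-e^*(R)\le F^*(\lambda)$. Any admissible input for $\ell$ uses, with exponent $e$, gives $e^*(R)\le e(\ell R)/\ell$. Hence \eqref{eq:legendre} holds for $e^*$ and $F^*$, and the subgradient argument proves the formula.

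For (a) and (b), let $\bar\rho$ and $\bar\phi_j$ come from $n$ copies of the stated inputs, and let $\rho$ and $\phi_j$ come from arbitrary inputs for $n$ uses. We construct a channel that maps $\bar\rho$ to $\rho$ and, for every $S$, maps each state $\bar\phi_S\otimes\sigma$ to a state $\phi_S\otimes\sigma'$. Its adjoint then maps $M$-tests to $M$-tests, so the stated inputs attain $\omega_n^*$.

In (a), prepare each $\theta_j$ and read its channel input $c_j$. Read the uniform word $x_j$ from $\bar\rho$, put $g_j=c_jx_j^{-1}$, and apply $U_g$ letter by letter to $B^n$. In (b), prepare each $\theta_j$ and make Bell measurements on its input half and the $j$th reference system of $\bar\rho$. This teleports the inputs through the channel up to Weyl operators $W_g$, whose effect we undo with $U_g^\dagger$. In both cases keep only $B^nA_{[k]}$; the result is $\rho$. If the $j$th reference system is instead maximally mixed and independent of the rest, then $g_j$ is uniform and independent of $A_j$. This gives the second property.
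\end{proof}

\section{Quantum interference channels}
\label{sec:ic}

We now fix one receiver of an interference channel, who wants only the messages in $D$ and may use all the codebooks.

\subsection{Decoding or ignoring an interferer}

\begin{theorem}[One-shot reduction]
\label{thm:remove}
For $\emptyset\ne D\subseteq T$ and $j\in T\setminus D$,
\begin{equation}
\sqrt{P(D|T)}\le\sqrt{P(D|T\setminus\{j\})}+\sqrt{6(4+\ln M_D)\,P(D\cup\{j\}|T)} .
\label{eq:remove}
\end{equation}
Consequently,
\begin{equation}
\max_{T\supseteq D}P(T|T)\le P(D|[k])\le(50+12\ln M_{[k]})^{k-|D|}\max_{T\supseteq D}P(T|T).
\label{eq:sandwich}
\end{equation}
\end{theorem}

We reveal the interferer's codewords one at a time and follow the changes in the measurement. Their total size is bounded by an entropy, through an operator version of the classical bound on Hellinger distance by relative entropy. The changes themselves then provide a decoder for the interferer.

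\begin{proof}
Write $L=M_j$, $u=m_D$ and $i=m_j$. Let $B'$ consist of $B$ and all copies belonging to the senders in $T\setminus\{j\}$. Given $(u,i)$, and averaging over the other messages, the receiver holds a state $\rho_u$ on $B'$ and copy $i$ of $A_j$, with $\phi_j$ on each other copy. Denote expectation in this state by $\langle\cdot\rangle_{u,i}$.

Let $\{\Gamma_u\}$ attain $P(D|T)$, and let $\Gamma_{u,i}$ be the average of $\Gamma_u$ over copies $i+1,\dots,L$. For each $0\le i\le L$, the operators $\Gamma_{u,i}$ form a POVM. Put $f_s(t)=t/(t+s)$, so that $\int_0^\infty f_s(t)^2\,ds=t$, and define
\[
W_{u,i}=\int_0^\infty\big(f_s(\Gamma_{u,i})-f_s(\Gamma_{u,i-1})\big)^2\,ds .
\]
We have $\langle\Gamma_u\rangle_{u,i}=\langle\Gamma_{u,i}\rangle_{u,i}$. The triangle inequality in $L^2$ gives
\begin{equation}
\sqrt{P(D|T)}\le
\Big(\frac1{M_DL}\sum_{u,i}\langle\Gamma_{u,i-1}\rangle_{u,i}\Big)^{1/2}
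+\Big(\frac1{M_DL}\sum_{u,i}\langle W_{u,i}\rangle_{u,i}\Big)^{1/2}.
\label{eq:triangle}
\end{equation}
Since $\Gamma_{u,i-1}$ does not act on copy $i$, its expectation is $\Tr\rho_u^{B'}\Gamma_{u,0}$. The first term is therefore at most $\sqrt{P(D|T\setminus\{j\})}$.

To treat the second, let $X,X'\ge0$, and put $V=(X+s)^{-1}$, $V'=(X'+s)^{-1}$ and $\Delta=X'-X$. The resolvent identity gives
\[
V'-V=-V\Delta V+(V-V')(X'+s)(V-V')\ge-V\Delta V+s(V-V')^2.
\]
As $f_s(X)=I-sV$, this says that
\[
\big(f_s(X')-f_s(X)\big)^2\le f_s(X)-f_s(X')+sV\Delta V .
\]
Take $X=\Gamma_{u,i-1}$ and $X'=\Gamma_{u,i}$. Averaging over copy $i$ removes the last term. Let $\EE$ denote averaging over all $L$ copies. Summing over $i$, and using $f_s(t)\ge t/(1+s)$ on $[0,1]$, we get
\[
\sum_i\EE W_{u,i}
\le\int_0^\infty\Big(f_s(\Gamma_{u,0})-\frac{\Gamma_{u,0}}{1+s}\Big)ds
=-\Gamma_{u,0}\ln\Gamma_{u,0}.
\]
The scalar inequality $-t\ln t\le t\ln M_D+1/M_D-t$ now gives $\sum_{u,i}\EE W_{u,i}\le(\ln M_D)I$. Also $W_{u,i}\le2\Gamma_{u,i}+2\Gamma_{u,i-1}$, so $\sum_uW_{u,i}\le4I$.

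Define $\Lambda_u=L^{-1}\sum_i\EE[W_{u,i}|i]$ on $B'A_j$. We have shown that
\[
\sum_u\Lambda_u\le4I,\qquad L\,\EE_{\{j\}}\sum_u\Lambda_u\le(\ln M_D)I.
\]
Apply Lemma~\ref{lem:lift}, with one sender and output system $B'$, to the column $a=(\Lambda_u^{1/2})_u$. If $K_{i,u}$ are the entries of the resulting columns, the operators
\[
\frac{K_{i,u}^\dagger K_{i,u}}{6(4+\ln M_D)}
\]
sum to at most $I$. Using them to guess $(u,i)$ gives
\[
6(4+\ln M_D)\,P(D\cup\{j\}|T)\ge\frac1{M_D}\sum_u\Tr\rho_u\Lambda_u
=\frac1{M_DL}\sum_{u,i}\langle W_{u,i}\rangle_{u,i}.
\]
Together with \eqref{eq:triangle}, this proves \eqref{eq:remove}.

Squaring \eqref{eq:remove} bounds $P(D|T)$ by $50+12\ln M_{[k]}$ times the larger of the two probabilities on the right. Induction on $|T\setminus D|$ gives the upper bound in \eqref{eq:sandwich}. The lower bound holds because the receiver may discard copies and decoded messages.
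\end{proof}

The logarithm cannot be replaced by a constant, even classically. Let $M_1=M_2=L$, with uniform codebooks on an alphabet $\cX$. Let the output be an $\cX\times\cX$ table of independent Bernoulli$(1/L)$ bits, except that entry $(x_1,x_2)$ is set to one. Relative to the unmodified table, the likelihood ratio is $L$ times that entry, so $P(\{1,2\}|\{1,2\})\le1/L$. As $|\cX|\to\infty$, we have $P(\{1\}|\{1\})\to1/L$. In the same limit, $L\,P(\{1\}|\{1,2\})$ tends to the expected maximum of $L$ independent Binomial$(L,1/L)$ variables, which has order $\ln L/\ln\ln L$.

\subsection{The exponent of the optimal receiver}

For $\lambda\in[0,1]^T$, let $F_T(\lambda)=F(\lambda;\rho^{BA_T})$.

\begin{theorem}[Simultaneous decoding at all rates]
\label{thm:main}
Fix a finite-dimensional channel, input states $\theta_1,\dots,\theta_k$, a nonempty set $D\subseteq[k]$ and rates $R\in[0,\infty)^k$. For the codes of Section~\ref{sec:prelim},
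\[
\lim_{n\to\infty}-\frac1n\log P_n(D|[k])
=\min_{D\subseteq T\subseteq[k]}\ \max_{\lambda\in[0,1]^T}\Big\{\sum_{j\in T}\lambda_jR_j-F_T(\lambda)\Big\}.
\]
The limit is zero if and only if $R\in\bigcup_{T\supseteq D}\cR_T$. If the inequalities for $R_S$ defining one of these regions are all strict, then $P_n(D|[k])\to1$.
\end{theorem}

\begin{proof}
Since $\ln M_{[k]}=O(n)$, the two sides of \eqref{eq:sandwich} differ by a polynomial factor. Apply Theorem~\ref{thm:mac} and Proposition~\ref{prop:region} to each state $\rho^{BA_T}$.
\end{proof}

\subsection{The quantum Han-Kobayashi rate region}

Consider a two-user channel $(x_1,x_2)\mapsto\rho_{x_1,x_2}^{B_1B_2}$. In the Han-Kobayashi strategy, $X_i$ is a function of a personal variable $U_i$ and a common variable $W_i$. These four variables are independent given a time-sharing variable $Q$. The rates of $(U_1,W_1,W_2)$ must satisfy the multiple access inequalities at $B_1$, conditioned on $Q$, and those of $(U_2,W_2,W_1)$ must satisfy them at $B_2$. Each of the nine inequalities defining the region $\cR_{\mathrm{HK}}$ in \cite[Theorem~7]{SFWSH} is a sum of these conditions.

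In a \emph{layered random code}, each sender splits her message into a fixed finite number of parts of fixed rates. An i.i.d.\ sequence $Q^n$ is known to everyone. Given $Q^n$, each part has an independent codebook whose letters are drawn independently from a fixed conditional distribution on a finite alphabet. Each sender combines her codewords letter by letter with a fixed function. The Han-Kobayashi and rate-splitting codes of \cite{SFWSH} have this form. The next theorem extends the conclusion of \cite{BEK} for such codes to quantum outputs, with exponential decay.

\begin{theorem}[Converse for layered random codes]
\label{thm:hk}
Suppose that a layered random code has total rates $(R_1,R_2)\notin\cR_{\mathrm{HK}}$. Then for at least one receiver, the expected probability of decoding his own message decays exponentially in $n$, for all measurements depending on the codebooks.
\end{theorem}

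\begin{proof}
Replace each letter of each layer by a table with one independent entry for every value of $Q$. Let the channel draw $Q$, select the entries, and give $Q$ to both receivers. Each layer is now a sender with an i.i.d.\ codebook, and the receivers have lost no information. The conditional mutual informations become those of the original layers, conditioned also on $Q$.

Suppose that the exponent in Theorem~\ref{thm:main} is zero for both receivers. Then for $i=1,2$ there is a set $T_i$ of layers, containing all those of sender $i$, whose rates satisfy the multiple access inequalities at $B_i$. Let $W_1$ be the tuple of sender~1's layers in $T_2$, and let $U_1$ be the tuple of her other layers. Define $W_2$ and $U_2$ from $T_1$ in the same way. Empty tuples are constants.

Now $T_1$ consists of $(U_1,W_1,W_2)$ and $T_2$ consists of $(U_2,W_2,W_1)$. The inequalities for unions of these groups are exactly the Han-Kobayashi conditions. Hence $(R_1,R_2)\in\cR_{\mathrm{HK}}$, a contradiction.
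\end{proof}

\section{Discussion}
\label{sec:disc}

Theorem~\ref{thm:main} concerns one receiver at a time. The event that both receivers of an interference channel succeed has exponent at least the larger of their two exponents, but we have not determined it. Nor have we determined how fast the error of the optimal receiver tends to zero inside his region.

Theorem~\ref{thm:hk} restricts a family of random codes and is not an outer bound on the capacity region. For general multiple access channels, the formula in Theorem~\ref{thm:optimal} is regularized. We do not know when the regularization can be removed beyond the two covariant classes. We also have not shown, for general quantum inputs, that the optimal exponent is positive everywhere outside the capacity region.

\appendix

\subsection{Proof of Lemma~\ref{lem:add}}
\label{app:add}

(a) For fixed $Q_0,\dots,Q_{k-1}$, the objective in \eqref{eq:F} is continuous and nondecreasing in $\rho$. Decreasing limits commute with infima, which gives the first assertion. For the second, every nonzero operator $Y$ in dimension at most $d$ satisfies
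\[
\big|\log\|Y\|_{1/\mu}-\log\|Y\|_{1/\mu'}\big|\le|\mu-\mu'|\log d .
\]
If $\rho>0$, a small change of $\lambda$ replaces $Q_k$ by an operator between $(1-\epsilon)Q_k$ and $(1+\epsilon)Q_k$. Both estimates are uniform in $Q_0,\dots,Q_{k-1}$, so $F$ is continuous.

(b) By (a), applied to both $\rho$ and $\rho^{\otimes n}$, it suffices to treat $\rho>0$ with all $\mu_j>0$. As in the one-sender argument of \cite{HT}, we show that the first-order conditions characterize minimizers and are preserved by tensor powers. With $N_j=Q_{j-1}^{-1}Q_j$, the objective in natural units is
\[
\Phi(Q)=\sum_{j=0}^k\mu_j\ln\Tr N_j^{1/\mu_j}.
\]

\emph{A minimizer exists.} Rescaling one of $Q_0,\dots,Q_{k-1}$ does not change $\Phi$. We may therefore make the first $k$ norms in \eqref{eq:F} equal to one, which gives $Q_{k-1}\le\dots\le Q_0\le I$. An upper bound on $\Phi$ then gives $Q_{k-1}\ge cQ_k$ for a constant $c>0$. The minimization is thus over a compact set of positive definite operators.

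\emph{Stationary points.} Put $\Omega_j=N_j^{1/\mu_j}/\Tr N_j^{1/\mu_j}$. Since
$dN_j=N_jQ_j^{-1}dQ_j-Q_{j-1}^{-1}dQ_{j-1}N_j$, we have
\[
d\Phi=\sum_{j=0}^k\Tr\Omega_j\big(Q_j^{-1}dQ_j-Q_{j-1}^{-1}dQ_{j-1}\big),
\qquad dQ_{-1}=dQ_k=0.
\]
Hermitian operators span all operators over $\mathbb C$. Hence $Q$ is stationary if and only if
\begin{equation}
\Omega_j=\Tr_{A_{j+1}}\Omega_{j+1}\qquad(0\le j<k).
\label{eq:stationary}
\end{equation}

\emph{Stationary points are minimizers.} We use the antisymmetric tensor power argument of Ando and Hiai \cite{AH}. The geometric mean $X\#_tX'=X^{1/2}(X^{-1/2}X'X^{-1/2})^tX^{1/2}$, $0\le t\le1$, is monotone in both arguments. So $Y\le cX$ and $Y'\le c'X'$ imply
\[
Y\#_tY'\le c^{1-t}(c')^t\,X\#_tX' .
\]
Given two tuples $Q,Q'$, let $Q(t)=(Q_j\#_tQ_j')_j$, and let $\nu_1(t)\ge\nu_2(t)\ge\cdots$ be the eigenvalues of $N_j$ at $Q(t)$. The mean commutes with antisymmetric tensor powers and with tensoring by an identity. The last inequality therefore gives
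\[
\prod_{l\le r}\nu_l(t)\le\prod_{l\le r}\nu_l(0)^{1-t}\nu_l(1)^t\qquad\text{for all }r.
\]
Weak log-majorization implies the corresponding inequality for sums of positive powers. With H\"older's inequality, this yields $\Phi(Q(t))\le(1-t)\Phi(Q)+t\Phi(Q')$. If $Q$ is stationary, the left side has derivative zero at $t=0$, so $\Phi(Q')\ge\Phi(Q)$.

Finally, let $Q$ be a minimizer for $\rho$. It satisfies \eqref{eq:stationary}, and so does $(Q_j^{\otimes n})_j$ for $\rho^{\otimes n}$. The latter tuple is therefore a minimizer, with value $n\Phi(Q)$. \qed

\subsection{Permutation-invariant operators}
\label{app:sym}

Let the symmetric group permute the factors of $\cH^{\otimes n}$, where $\dim\cH\le d$. An operator is \emph{invariant} if it commutes with this action. For an isotypic projector $\Pi$, let $d(\Pi)$ be the dimension of the corresponding irreducible representation.

The invariant operators form the $n$th symmetric power of the space of operators on $\cH$, whose dimension is at most $\kappa=(n+1)^{d^2}$. By Schur's lemma this dimension is the sum of the squared multiplicities. Consequently
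\[
\sum_\Pi\frac{\Tr\Pi}{d(\Pi)}\le\kappa .
\]
In particular, there are at most $\kappa$ isotypic projectors. Counting types shows that an $n$th tensor power of a state on $\cH$ has at most $\kappa$ distinct eigenvalues.

Each eigenspace of an invariant operator is a subrepresentation. If an invariant $Y\ge0$ is supported on isotypic components with $d(\Pi)\ge d_0$, it follows that
\begin{equation}
\|Y\|_\infty\le\frac{\Tr Y}{d_0}.
\label{eq:schur}
\end{equation}

Each isotypic projector is a linear combination of permutations, so it commutes with every invariant operator. On $\cH_j=(BA_1\cdots A_j)^{\otimes n}$, the isotypic projectors of $\cH_l$ and the spectral projectors of $\phi_l^{\otimes n}$ are invariant for $l\le j$. For $l>j$, the operator $\phi_l^{\otimes n}$ acts on other systems. This proves the commutation used in \eqref{eq:chain}.

Lastly, measuring the isotypic projectors on $\sigma^{\otimes n}$ gives a Young diagram whose normalized row lengths converge in probability to the spectrum of $\sigma$ \cite{KW}. The entropy of those normalized lengths differs from $n^{-1}\log d(\Pi)$ by $O(n^{-1}\log n)$. Hence $n^{-1}\log d(\Pi)\to H(\sigma)$ in probability, as used in Proposition~\ref{prop:region}.

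\end{document}
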